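\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[On the Approximability of AAR-LCPs]
{On the Approximability of Affinely Adjustable Robust Linear
  Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  For uncertain monotone linear complementarity problems, we ask for
  the affine decision rule with the smallest worst-case
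  complementarity gap.
  If the uncertainty set is a polytope of Minkowski asymmetry at
  most~$\gamma$, we prove that a single semidefinite program
  approximates this problem within the factor~$1+\gamma$ and that no
  polynomial-time algorithm attains a smaller factor unless
  $\mathrm{P}=\mathrm{NP}$.
  For boxes, the same program attains the approximation threshold of
  MAX~2-AND, a factor of about~$1.144$, which is best possible under
  the Unique Games Conjecture.
\end{abstract}

\keywords{Linear Complementarity Problems, Adjustable Robustness,
  Semidefinite Optimization, Hardness of Approximation}
\subjclass[2020]{90C33, 90C17, 90C22, 68Q17}

\maketitle

\section{Introduction}
\label{sec:introduction}

We study affine decision rules for uncertain linear complementarity
problems (LCPs) that no such rule solves exactly.
Recall that, for $M\in\R^{n\times n}$ and $q\in\R^n$, the LCP$(q,M)$
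asks for a point $z\in\R^n$ with
\begin{equation*}
  z\geq 0,\quad Mz+q\geq 0,\quad z^\top(Mz+q)=0 .
\end{equation*}
A point that satisfies the two inequalities is called feasible, and
$z^\top(Mz+q)$ is its gap.
The problem is monotone if $M$ is positive semidefinite, where symmetry
is not required.
Monotone LCPs cover convex quadratic optimization as well as many
market equilibrium models; see~\cite{CPS}.

Robust approaches to LCPs with uncertain~$q$ have followed two lines.
In the first one, a single point~$z$ is fixed in advance and its
worst-case gap is minimized~\cite{KS,XS}.
For monotone LCPs and polyhedral uncertainty, this is a convex quadratic
problem~\cite{XS}.
In the second one, $z$ may depend affinely on the uncertain data as
in~\cite{BGGN}, but the gap has to vanish in every scenario.
Such affinely adjustable robust (AAR) solutions were introduced
in~\cite{BLRS} for boxes.
Biefel and Schmidt~\cite{BS} characterize them for convex and compact
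uncertainty sets.
For monotone LCPs and polytopes, they also show that existence can be
decided in polynomial time.

By their characterization, an AAR solution uses the same complementary
index set in all scenarios.
It thus ceases to exist as soon as the uncertainty forces this set to
change.
This leads to a question that, as far as we know, has not been studied:
\emph{If there is no AAR solution, how close can an efficient algorithm
get to the affine rule with the smallest worst-case gap?}

The answer depends on the Minkowski asymmetry~$\gamma$ of the
uncertainty set, and we give it in three steps.
First, we prove a quantitative counterpart of the characterization
in~\cite{BS} and deduce that, for polytopes, one semidefinite program
(SDP) approximates the problem within the factor~$1+\gamma$.
Second, we show for every fixed $\gamma\geq1$ that no polynomial-time
algorithm has a better guarantee unless $\mathrm{P}=\mathrm{NP}$.
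In particular, the threshold is exactly~$2$ for centrally symmetric
polytopes, and no constant factor is possible for general polytopes.
Third, we prove that the threshold for boxes is that of MAX~2-AND under
the Unique Games Conjecture and that the same SDP attains it.
Both lower bounds hold for symmetric positive definite~$M$, and they
apply to algorithms that only return a rule without evaluating it.

Our SDP is of a known type; see~\cite{MGH} and the references therein.
What we add is its analysis.
The classic guarantees for semidefinite relaxations of general quadratic
functions deteriorate with the number of facets, even over symmetric
polytopes~\cite{BNR,NRT}, whereas ours does not.
Asymmetry is also used in~\cite{BGS}, but for comparing classes of
decision rules with each other.
Finally, our proofs borrow from several areas.
The concave function in Theorem~\ref{thm:concave} extends the linear
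relaxations of constraint satisfaction problems in~\cite{STX,Trevisan}.
Approximate separation in the ellipsoid method is used, e.g.,
in~\cite{Jansen}.
Encoding two-prover games as quadratic problems goes back
to~\cite{BR,FL}, and the pruning step in Lemma~\ref{lem:pruning} follows
an idea from the theory of P-selective sets~\cite{Selman}.

Section~\ref{sec:problem-statement} contains the model,
Section~\ref{sec:main-results} the upper and lower bounds, and
Section~\ref{sec:remarks} a discussion of related settings.

\section{Problem Statement}
\label{sec:problem-statement}

We use the model of~\cite{BS}.
The vector~$q$ is replaced by $q+Tu$, where $T\in\R^{n\times k}$ and $u$
ranges over a convex and compact set $\U\subset\R^k$ with more than one
point.
A \emph{rule} is a map $z(u)=Du+r$ in which the first $h\geq0$ rows
of~$D$ vanish; these rows belong to the here-and-now variables.
We write
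\begin{equation*}
  w(u):=Mz(u)+q+Tu,\qquad s:=w(0),
\end{equation*}
and call the rule \emph{feasible} if $z(u)\geq0$ and $w(u)\geq0$ for all
$u\in\U$.
Throughout, we assume that a feasible rule exists.
For polytopes, this can be checked by linear programming.
The gap function of a rule, its worst-case gap, and the optimal value
are
\begin{equation*}
  f_z(u):=z(u)^\top w(u),\qquad
  G(z):=\max_{u\in\U}f_z(u),\qquad
  \OPT:=\inf_{z\text{ feasible}}G(z).
\end{equation*}
The AAR solutions are exactly the feasible rules with $G(z)=0$.

\begin{example}
  \label{ex:one}
  Let $n=k=1$, $M=T=1$, $q=0$, $h=0$, and $\U=[-1,1]$.
  Every feasible rule has $z(-1)\geq1$ and $z(1)\geq0$, so
  $f_z(0)=r^2\geq1/4$.
  The rule $z(u)=(1-u)/2$ is feasible with $f_z(u)=(1-u^2)/4$.
  Hence, $\OPT=1/4$, whereas the best constant rule $z=1$ has
  worst-case gap~$2$.
\end{example}

In algorithmic statements, all data are rational and $\U$ is given by
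linear inequalities.
A \emph{$\beta$-approximation algorithm} runs in polynomial time and
returns a feasible rule with $G(z)\leq\beta\,\OPT$.
It need not report~$G(z)$.

The \emph{Minkowski asymmetry} of~$\U$ is the least~$\gamma$ such that
$-(\U-c)\subseteq\gamma(\U-c)$ for some $c\in\U$.
It lies between $1$ and $\dim\U$, and it equals~$1$ exactly for
centrally symmetric sets.
For polytopes, $\gamma$ and $c$ can be computed by linear programming;
see~\cite{BF} for these facts.
Translating~$\U$ and passing to a basis of its linear hull only
reparameterizes the rules.
Therefore, if the asymmetry is at most~$\gamma$, we may and do assume
that
\begin{equation}
  \label{eq:normal}
  0\in\operatorname{int}\U
  \quad\text{and}\quad
  -\U\subseteq\gamma\,\U .
\end{equation}
If an affine function~$a$ is nonnegative on~$\U$, then
$0\leq\gamma\,a(-u/\gamma)=(1+\gamma)a(0)-a(u)$ for $u\in\U$, i.e.,
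\begin{equation}
  \label{eq:range}
  0\leq a(u)\leq(1+\gamma)\,a(0)\quad\text{for all }u\in\U .
\end{equation}

As further notation, we use $[n]:=\{1,\dots,n\}$, the all-ones
vector~$\one$, the unit vectors~$e_j$, the identity matrix~$I$, and the
Euclidean norm~$\|\cdot\|$.
The relation~$\geq$ is meant entrywise, and $X\succeq0$ states that $X$
is symmetric and positive semidefinite.

\section{Main Results}
\label{sec:main-results}

The function~$f_z$ is a quadratic that is, in general, indefinite.
Our first result shows that a nearly worst scenario can nevertheless be
found by maximizing a concave function.
It holds for every matrix~$M$.

\begin{theorem}
  \label{thm:concave}
  Let $\U$ be convex and compact with~\eqref{eq:normal}, let $z$ be a
  feasible rule, and let $u^*$ maximize the concave function
  \begin{equation*}
    \varphi(u):=\sum_{i=1}^n\min\{r_iw_i(u),\,s_iz_i(u)\}
  \end{equation*}
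  over~$\U$. Then,
  \begin{equation*}
    f_z(0)\leq\varphi(u^*)\leq f_z(u^*)\leq G(z)
    \leq(1+\gamma)\,\varphi(u^*)\leq(1+\gamma)^2f_z(0).
  \end{equation*}
\end{theorem}
\begin{proof}
  The first inequality holds because $\varphi(0)=r^\top s=f_z(0)$.
  The minimum of two nonnegative numbers is at most their geometric
  mean.
  Together with the Cauchy--Schwarz inequality, this gives
  \begin{equation*}
    \varphi(u^*)^2
    \leq\Bigl(\sum_{i=1}^n\sqrt{r_is_i}\sqrt{z_i(u^*)w_i(u^*)}\Bigr)^2
    \leq f_z(0)f_z(u^*)\leq\varphi(u^*)f_z(u^*).
  \end{equation*}
  Since $f_z(u^*)\geq0$, the second inequality follows.
  The third one holds by definition.
  Applying~\eqref{eq:range} once to~$z_i$ and once to~$w_i$ yields
  \begin{equation*}
    z_i(u)w_i(u)\leq(1+\gamma)\min\{r_iw_i(u),\,s_iz_i(u)\}
    \leq(1+\gamma)^2r_is_i
  \end{equation*}
  for all $u\in\U$.
  Summing over~$i$ proves the last two inequalities.
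\end{proof}

In particular, a feasible rule is an AAR solution if and only if $r$
solves the nominal LCP; compare Theorem~1 in~\cite{BS}.

We now turn to the choice of the rule for a polytope
$\U=\{u\in\R^k:\Theta u\geq\zeta\}$ with $g$~inequalities, among which
we include the trivial one $0^\top u\geq-1$.
Let
\begin{equation*}
  \bar u:=\begin{pmatrix}1\\u\end{pmatrix},\quad
  H:=[-\zeta,\ \Theta],\quad Z:=[r,\ D],\quad Q:=[q,\ T],
\end{equation*}
and identify an affine function $a(u)=a^\top\bar u$ with its coefficient
vector.
By Farkas' lemma, $a$ is nonnegative on~$\U$ if and only if
$a\in H^\top\R^g_{\geq0}$.
Hence, as in~\cite{BS}, a rule is feasible if and only if there are
matrices $A,C$ with
\begin{equation}
  \label{eq:feasible}
  Z=A^\top H,\quad MZ+Q=C^\top H,\quad D_{[h],\cdot}=0,\quad
  A,C\in\R^{g\times n}_{\geq0}.
\end{equation}
The next lemma turns a method for finding bad scenarios into a method
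for finding good rules.

\begin{lemma}
  \label{lem:ellipsoid}
  Let $M$ be positive semidefinite and let $\U$ be a polytope.
  Suppose that a polynomial-time procedure returns, for each rational
  feasible rule~$z$, a point $u\in\U$ with $G(z)\leq\beta f_z(u)$.
  Then, for $\eps\in(0,1)$, a feasible rule with
  $G(z)\leq(1+\eps)\beta\,\OPT$ can be computed in time polynomial in
  the input length and $\log(1/\eps)$.
\end{lemma}
\begin{proof}
  Let $\F$ be the polyhedron~\eqref{eq:feasible}.
  For fixed~$u$, the value $f_z(u)$ is a convex quadratic function
  of~$Z$.
  Thus, the minimum~$\mu$ of $f_z(0)$ over~$\F$ and a minimizer can be
  computed exactly in polynomial time~\cite{KTK}.
  Theorem~\ref{thm:concave} shows that $\mu\leq\OPT$ and that the
  minimizer has worst-case gap at most $(1+k)^2\mu$.
  If $\mu=0$, we are done, so let $\mu>0$.

  We first bound the search region.
  Call a quantity \emph{moderate} if its norm is at most $2^p$ for a
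  fixed polynomial~$p$ in the input length.
  Let $z$ be feasible with $G(z)\leq(1+k)^2\mu$, and let $u\in\U$.
  The monotone LCP$(q+Tu,M)$ is feasible and hence solvable
  \cite[Theorem~3.1.2]{CPS}.
  Its solution set is a union of faces of its feasible set.
  Thus, some solution~$\bar z$, with slack~$\bar w$, is a vertex and is
  moderate by Cramer's rule.
  Moreover,
  \begin{equation*}
    (z(u)-\bar z)^\top M(z(u)-\bar z)
    =f_z(u)-z(u)^\top\bar w-\bar z^\top w(u)\leq G(z).
  \end{equation*}
  Consequently, $(M+M^\top)z(u)$ and $z(u)^\top Mz(u)$ are moderate
  on~$\U$, and so is $z(u)^\top(q+Tu)$.
  As $\U$ contains a ball around~$0$ with moderate inverse radius, the
  matrices $(M+M^\top)Z$ and $Z^\top Q+Q^\top Z$ are moderate.
  They determine~$f_z$ and depend linearly on~$Z$.
  Prescribing their values adds equations with moderate right-hand
  sides to~\eqref{eq:feasible}, and the resulting system has a moderate
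  solution by Cramer's rule.
  Therefore, $\OPT$ is attained on the intersection~$\F'$ of~$\F$ with a
  cube of known moderate size.

  We run the central-cut ellipsoid method~\cite{GLS} in the affine hull
  of the rational polytope~$\F'$.
  A center outside~$\F'$ is cut by a violated inequality.
  At a center in~$\F'$ with rule~$z$, we obtain~$u$ from the procedure,
  record the pair $(z,u)$, and cut by the gradient of
  $z'\mapsto f_{z'}(u)$.
  This cut keeps every~$z'$ with $f_{z'}(u)\leq f_z(u)$.
  If the gradient vanishes on the affine hull, then $f_z(u)\leq\OPT$ and
  we stop.

  Since $G$ has a moderate Lipschitz constant on~$\F'$, the set~$\F''$
  of points in~$\F'$ with $G\leq\OPT+\eps\mu$ contains a copy of~$\F'$
  scaled by $\eps$ divided by a moderate number.
  After polynomially many steps, the ellipsoid thus has smaller volume
  than~$\F''$, so some cut has removed a point of~$\F''$.
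  This can only happen at a recorded pair with
  $f_z(u)\leq\OPT+\eps\mu$.
  Hence, the recorded pair with the least value satisfies
  $G(z)\leq\beta f_z(u)\leq(1+\eps)\beta\,\OPT$.
\end{proof}

Our second result provides the factor $1+\gamma$, both by an explicit
convex model and by a polynomial-time algorithm.

\begin{theorem}
  \label{thm:sdp}
  Let $M$ be positive semidefinite, write $(M+M^\top)/2=L^\top L$, and
  let $\U$ be a polytope with~\eqref{eq:normal}.
  Consider the SDP
  \begin{subequations}
    \label{eq:sdp}
    \begin{align}
      \min_{\tau,Z,A,C,\Lambda}\quad&\tau\\
      \text{s.t.}\quad
      &\eqref{eq:feasible},\qquad
        \Lambda=\Lambda^\top\in\R^{g\times g}_{\geq0},\\
      &\begin{bmatrix}
        \tau e_1e_1^\top-H^\top\Lambda H-\tfrac12(Z^\top Q+Q^\top Z)
        &Z^\top L^\top\\
        LZ&I
      \end{bmatrix}\succeq0 .\label{eq:lmi}
    \end{align}
  \end{subequations}
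  Every feasible point of~\eqref{eq:sdp} yields a feasible rule with
  $G(z)\leq\tau$, and the optimal value of~\eqref{eq:sdp} is at most
  $(1+\gamma)\OPT$.
  Moreover, there is a $(1+\eps)(1+\gamma)$-approximation algorithm for
  every $\eps>0$.
\end{theorem}
\begin{proof}
  Fix a feasible rule~$z$ and let $F$ be the symmetric part of
  $Z^\top(MZ+Q)$, so that $f_z(u)=\bar u^\top F\bar u$.
  By the Schur complement, \eqref{eq:lmi} is equivalent to
  \begin{equation}
    \label{eq:schur}
    \tau e_1e_1^\top-H^\top\Lambda H-F\succeq0 .
  \end{equation}
  For $u\in\U$, this implies
  $\tau-f_z(u)\geq(H\bar u)^\top\Lambda(H\bar u)\geq0$, which is the
  first claim.

  Minimizing $\tau$ subject to~\eqref{eq:schur} and $\Lambda\geq0$ is
  the dual of
  \begin{equation}
    \label{eq:moment}
    \sup\{\operatorname{tr}(FX):X\succeq0,\ X_{11}=1,\ HXH^\top\geq0\}.
  \end{equation}
  Let $X$ be feasible for~\eqref{eq:moment} and write its first column
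  as $(1,\hat u)$.
  For affine functions $a,b$, set $\langle a,b\rangle_X:=a^\top Xb$.
  This number is nonnegative whenever $a$ and~$b$ are nonnegative
  on~$\U$.
  Since $\langle a,1\rangle_X=a(\hat u)$, it follows that $\hat u\in\U$.
  By~\eqref{eq:range}, the functions $(1+\gamma)r_i-z_i$ and
  $(1+\gamma)s_i-w_i$ are nonnegative on~$\U$.
  Pairing them with $w_i$ and~$z_i$, respectively, gives
  \begin{equation*}
    \langle z_i,w_i\rangle_X
    \leq(1+\gamma)\min\{r_iw_i(\hat u),\,s_iz_i(\hat u)\}.
  \end{equation*}
  With Theorem~\ref{thm:concave}, we obtain
  \begin{equation*}
    \operatorname{tr}(FX)=\sum_{i=1}^n\langle z_i,w_i\rangle_X
    \leq(1+\gamma)\varphi(\hat u)\leq(1+\gamma)G(z).
  \end{equation*}
  The mean of $\bar u\bar u^\top$ under the uniform distribution on~$\U$
  is positive definite and feasible for~\eqref{eq:moment}.
  Hence, strong duality holds with dual attainment, and $z$ extends to a
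  feasible point of~\eqref{eq:sdp} in which $\tau$ is the value
  of~\eqref{eq:moment}.
  Taking the infimum over~$z$ proves the second claim.

  Finally, maximizing~$\varphi$ over~$\U$ is a linear program.
  By Theorem~\ref{thm:concave}, we can thus apply
  Lemma~\ref{lem:ellipsoid} with $\beta=1+\gamma$.
\end{proof}

Next, we show that $1+\gamma$ cannot be improved.
A feasible monotone LCP is solvable in every single scenario.
Without here-and-now variables, a positive gap therefore has to be
enforced by affinity alone.
We use that the only affine function~$y$ with $0\leq y(t)\leq1-|t|$ on
$[-1,1]$ is $y=0$.
This lets us switch off the multipliers of an uncertain linear program,
so that the gap becomes its cost.

\begin{lemma}
  \label{lem:embedding}
  Let a polytope $\V\subseteq[-1,1]^k$, a matrix $B\in\R^{m\times m'}$,
  affine maps $a\colon\V\to\R^m$ and $b\colon\V\to\R^{m'}_{\geq0}$, and
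  numbers $\Gamma\geq1$ and $\eps\in(0,1)$ be given, all rational.
  In polynomial time, one can construct an uncertain LCP with symmetric
  positive definite~$M$, $T=I$, and $h=0$, whose uncertainty set is the
  product of a dilate of~$\V$ and a box centered at~$0$, such that the
  following holds.
  \begin{enumerate}
  \item[(a)] If an affine map $x\colon\V\to[0,1]^{m'}$ satisfies
    $Bx\geq a$ on~$\V$, then
    $\OPT\leq\max_{u\in\V}b(u)^\top x(u)+\eps$.
  \item[(b)] From every feasible rule with $G(z)\leq\Gamma$, one can
    read off an affine map $x\colon\V\to\R^{m'}_{\geq0}$ with
    $Bx\geq a-\eps\one$ and $b^\top x\leq G(z)+\eps$ on~$\V$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $K:=2(\Gamma+1)/\eps$ and $\omega:=(u,t)\in\V\times[-1,1]$.
  Define
  \begin{equation*}
    W:=[-B,\,-I,\,-I,\,I],\qquad
    d(\omega):=\bigl(b(u),\,K(1+t)\one,\,K(1-t)\one,\,0\bigr)\geq0,
  \end{equation*}
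  and write the affine map $W^\top a(u)+d(\omega)$ as $p+S\omega$.
  For $\delta\in(0,1)$ to be chosen later and an additional uncertain
  vector $\eta\in[-1,1]^{m'+3m}$, we take the matrix and the uncertain
  vector of the LCP to be
  \begin{equation*}
    M=\begin{bmatrix}
      \delta^{-1}I&-S^\top\\
      -S&W^\top W+\delta I+\delta SS^\top
    \end{bmatrix},
    \qquad
    \begin{pmatrix}-2\delta^{-1}\one\\ p+2S\one+\delta\one\end{pmatrix}
    +\begin{pmatrix}\delta^{-1}\omega\\ \delta\eta\end{pmatrix}.
  \end{equation*}
  The Schur complement of the upper left block is $W^\top W+\delta I$,
  so $M$ is positive definite.
  The vectors $(\delta^{-1}\omega,\delta\eta)$ form an uncertainty set
  of the required shape.

  Split the variables as $z=(\xi,v)$ with $v=(x,v^+,v^-,v^0)$ and the
  slacks accordingly as $w=(w',w'')$.
  Moreover, let
  \begin{equation}
    \label{eq:y}
    y:=Wv+a(u)=a(u)-Bx-v^+-v^-+v^0 .
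  \end{equation}
  The first block row reads $\xi=2\one-\omega+\delta(w'+S^\top v)$.
  Substituting this into the second block row and into
  $f_z=\xi^\top w'+v^\top w''$ yields
  \begin{align}
    w''&=W^\top y+d(\omega)+\delta(v+\one+\eta-Sw'),\label{eq:slack}\\
    f_z&=(2\one-\omega)^\top w'
         +\delta\bigl(\|w'\|^2+\|v\|^2+(\one+\eta)^\top v\bigr)
         +d(\omega)^\top v+y^\top(y-a(u)).\label{eq:gap}
  \end{align}
  In what follows, the constants in $O(\cdot)$ do not depend on~$\delta$
  or on the rule, and bounds on them can be computed from the given
  data in polynomial time.

  For~(a), choose $v=(x,0,0,Bx-a)\geq0$ and
  $\xi=2\one-\omega+\delta S^\top v$.
  Then $y=0$, $w'=0$, and $\|v\|=O(1)$.
  Hence, $\xi\geq0$ for small~$\delta$, and $w''\geq0$
  by~\eqref{eq:slack}.
  The rule is thus feasible, and~\eqref{eq:gap} gives
  $f_z=b^\top x+O(\delta)$.

  For~(b), note that all terms in~\eqref{eq:gap} except for the last one
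  are nonnegative and that $y^\top(y-a)\geq-\|a\|^2/4$.
  Thus, $G(z)\leq\Gamma$ implies $\one^\top w'=O(1)$ and
  $\delta\|v\|^2=O(1)$ in every scenario.
  The entries of the last term in~\eqref{eq:slack} are therefore bounded
  in absolute value by some $\theta=O(\sqrt\delta)$, and the last three
  blocks of $w''\geq0$ imply
  \begin{equation*}
    -\theta\leq y_i\leq K(1-|t|)+\theta,\qquad i\in[m].
  \end{equation*}
  In particular, $|y_i|\leq\theta$ for $t=\pm1$.
  Because $y$ is affine in~$t$, the same holds for $t=0$.
  We now fix $t=0$ and $\eta=0$, which makes $x$ a nonnegative affine
  function of~$u$.
  From~\eqref{eq:gap}, we get
  \begin{equation*}
    b^\top x+K\one^\top(v^++v^-)=d^\top v\leq G(z)+y^\top a
    \leq G(z)+O(\sqrt\delta).
  \end{equation*}
  Let $\delta$ be so small that this error term is at most~$\eps$ and
  that $\theta\leq\eps/2$.
  Then $b^\top x\leq G(z)+\eps$ and $v^++v^-\leq(\eps/2)\one$, so
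  \eqref{eq:y} gives $Bx\geq a-\eps\one$.
  All requirements on~$\delta$ are met by a number of polynomial
  encoding length.
\end{proof}

Lemma~\ref{lem:embedding} can be used to hide a hard quadratic function
in the gap.
By itself, this only makes it hard to \emph{evaluate} a good rule.
To make it hard to \emph{find} one, we let the rule distribute one unit
of weight over many such functions, of which only one is small.

\begin{lemma}
  \label{lem:pruning}
  Let $\mathcal C$ be the class of polytopes with~\eqref{eq:normal} for
  some fixed~$\gamma$, or the class of boxes centered at~$0$, in which
  case $\gamma:=1$.
  Let $0<c_0<c_1\leq1$ be constants.
  Suppose that every Boolean formula~$\psi$ can be mapped in polynomial
  time to a polytope $\V\in\mathcal C$ with $\V\subseteq[-1,1]^k$ and to
  affine maps $a,b\colon\V\to\R^m_{\geq0}$ with $a\leq\one$ and
  $\one^\top b\leq1$ such that
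  \begin{enumerate}
  \item[(i)] if $\psi$ is satisfiable, then $a(u)\in\{0,1\}^m$ and
    $a(u)^\top b(u)\geq c_1$ for some $u\in\V$,
  \item[(ii)] if $\psi$ is unsatisfiable, then $a(u)^\top b(u)\leq c_0$
    for all $u\in\V$.
  \end{enumerate}
  If, for some $1\leq\beta<c_1/c_0$, there is a $\beta$-approximation
  algorithm for the instances with $\U\in\mathcal C$, symmetric positive
  definite~$M$, $T=I$, and $h=0$, then $\mathrm P=\mathrm{NP}$.
\end{lemma}
\begin{proof}
  We may assume that $\beta$, $c_0$, and $c_1$ are rational.
  Set $\kappa:=c_1-\beta c_0>0$, fix an integer $N>4(1+\gamma)/\kappa$,
  and let $\eps:=\kappa/(2(\beta+N+2))$.
  We first construct a polynomial-time test that receives formulas
  $\psi_1,\dots,\psi_N$ and returns an index~$j$ with the following
  property: if exactly one formula~$\psi_{j_0}$ is unsatisfiable, then
  $j\neq j_0$.

  Let $(\V^j,a^j,b^j)$ be the image of~$\psi_j$.
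  On $\V:=\V^1\times\dots\times\V^N$, consider the nonnegative variables
  $(\lambda,x^1,\dots,x^N)$ with cost $\sum_jb^j(u^j)^\top x^j$ and
  constraints
  \begin{equation}
    \label{eq:choice}
    \one^\top\lambda\geq1,\qquad-\one^\top\lambda\geq-1,\qquad
    x^j-\lambda_j\one\geq a^j(u^j)-\one,\quad j\in[N].
  \end{equation}
  We apply Lemma~\ref{lem:embedding} to these data with $\Gamma=2\beta$.
  The resulting uncertainty set belongs to~$\mathcal C$.
  For each~$j$, the choice $\lambda=e_j$, $x^j=a^j$, and $x^l=0$ for
  $l\neq j$ satisfies~\eqref{eq:choice} at cost $(a^j)^\top b^j\leq1$.
  Thus $\OPT\leq2$, and the approximation algorithm returns a rule with
  $G(z)\leq\Gamma$.
  We read off the affine map $(\lambda,x^1,\dots,x^N)$ and return an
  index~$j$ that minimizes~$\lambda_j(0)$.
  Since $\one^\top\lambda(0)\leq1+\eps$, this index satisfies
  $\lambda_j(0)\leq2/N$.

  Suppose that $\psi_{j_0}$ is the only unsatisfiable formula.
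  Then $\OPT\leq c_0+\eps$ by~(ii).
  Choose $u\in\V$ such that $u^l$ is as in~(i) for all $l\neq j_0$.
  For these~$l$, the vector $a^l(u^l)$ is binary.
  As $x^l\geq0$ and \eqref{eq:choice} is violated by at most~$\eps$, it
  follows that $x^l(u)\geq(\lambda_l(u)-\eps)a^l(u^l)$.
  Estimating the cost at~$u$ from both sides, we obtain
  \begin{equation*}
    \beta(c_0+\eps)+\eps\geq G(z)+\eps
    \geq\sum_{l\neq j_0}\bigl(c_1\lambda_l(u)-\eps\bigr)
    \geq c_1-\lambda_{j_0}(u)-(N+1)\eps .
  \end{equation*}
  Hence, $\lambda_{j_0}(u)\geq\kappa/2$.
  The scenario~$u$ is unknown to the test, but~\eqref{eq:range}
  transfers this bound to the origin:
  $\lambda_{j_0}(0)\geq\kappa/(2(1+\gamma))>2/N$.
  Therefore, $j\neq j_0$.

  It remains to decide the satisfiability of a formula~$\psi$ by means
  of this test.
  Call a partial assignment \emph{good} if it extends to a satisfying
  one.
  We keep a list of partial assignments that contains a good one
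  whenever $\psi$ is satisfiable, starting with the empty assignment.
  In each round, every entry is replaced by its two extensions to the
  next variable.
  Then, as long as the list has at least $N$ entries, we pick
  $\sigma_1,\dots,\sigma_N$ from it, run the test on the formulas
  $\psi_j:=\bigvee_{l\neq j}\psi|_{\sigma_l}$, and delete the
  entry~$\sigma_j$ with the returned index.
  This is harmless if none or at least two of the $N$ entries are good.
  If $\sigma_{j_0}$ is the only good one, then $\psi_{j_0}$ is the only
  unsatisfiable formula, so $\sigma_{j_0}$ is kept.
  The list always has fewer than $2N$ entries, and after the last round
  we check them directly.
\end{proof}

We can now prove the matching lower bound.

\begin{theorem}
  \label{thm:hardness}
  Let $\gamma\geq1$ and $1\leq\beta<1+\gamma$.
  Unless $\mathrm P=\mathrm{NP}$, there is no $\beta$-approximation
  algorithm for polytopes of asymmetry at most~$\gamma$, even if $M$ is
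  symmetric positive definite, $T=I$, and $h=0$.
\end{theorem}
\begin{proof}
  Decreasing $\gamma$ slightly if necessary, we may assume that it is
  rational.
  Let $\rho:=1/(1+\gamma)$ and choose $\eps>0$ with
  $\beta(\rho^2+\eps)<\rho$.
  We verify the assumptions of Lemma~\ref{lem:pruning} for $c_1=\rho$
  and $c_0=\rho^2+\eps$.

  We use the hardness of Label Cover~\cite{ALMSS,Raz}: there are a
  constant~$R$ and a polynomial-time map from formulas~$\psi$ to
  bipartite graphs $(V,E)$ with functions $\pi_e\colon[R]\to[R]$,
  $e\in E$, with the following property.
  Say that a labeling $\ell\colon V\to[R]$ satisfies $e=(v,v')$ if
  $\pi_e(\ell(v))=\ell(v')$.
  If $\psi$ is satisfiable, some labeling satisfies all edges.
  Otherwise, every labeling satisfies at most $\eps|E|$ edges.

  Define
  \begin{equation*}
    P:=\conv\{e_j,\,-e_j/\gamma:j\in[R]\}
    =\Bigl\{x\in\R^R:\sum_{j=1}^R\max\{x_j,-\gamma x_j\}\leq1\Bigr\}.
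  \end{equation*}
  This polytope has $2^R$ facets, lies in $[-1,1]^R$, and satisfies
  $-P\subseteq\gamma P$.
  We take $\V:=P^V$ and denote its points by $u=(u^v)_{v\in V}$.
  For $J\subseteq[R]$, let
  \begin{equation*}
    \chi_J(x):=\rho+\sum_{j\in J}x_j-\rho\sum_{j=1}^Rx_j,
    \qquad
    \mu_J:=\rho^{|J|}(1-\rho)^{R-|J|}.
  \end{equation*}
  The values of~$\chi_J$ at $e_j$ and $-e_j/\gamma$ are $1$ and~$0$ if
  $j\in J$, and they are $0$ and~$1/\gamma$ otherwise.
  Thus, $0\leq\chi_J\leq1$ on~$P$.
  For every edge $e=(v,v')$ and every $J\subseteq[R]$, set
  \begin{equation*}
    a_{e,J}(u):=\chi_{\pi_e^{-1}(J)}(u^v),\qquad
    b_{e,J}(u):=\frac{\mu_J}{|E|}\,\chi_J(u^{v'}).
  \end{equation*}
  Then $0\leq a\leq\one$, $b\geq0$, and $\one^\top b\leq1$ on~$\V$.
  If $J$ is drawn with probability~$\mu_J$, the events $j\in J$ are
  independent and have probability~$\rho$.
  Therefore,
  \begin{equation}
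    \label{eq:labelcover}
    a(u)^\top b(u)=\rho^2+\frac{\rho(1-\rho)}{|E|}
    \sum_{e=(v,v')\in E}\ \sum_{j=1}^Ru^v_j\,u^{v'}_{\pi_e(j)} .
  \end{equation}

  If $\ell$ satisfies all edges, then $u^v=e_{\ell(v)}$ makes $a(u)$
  binary and gives the value $\rho^2+\rho(1-\rho)=\rho$, which is~(i).
  For~(ii), note that~\eqref{eq:labelcover} is affine in each
  block~$u^v$.
  It thus has a maximizer with
  $u^v\in\{e_{\ell(v)},-e_{\ell(v)}/\gamma\}$ for all~$v$ and some
  labeling~$\ell$.
  At this point, the inner sum is at most~$1$ for satisfied edges and
  vanishes for all others.
  For unsatisfiable~$\psi$, the maximum is hence at most $\rho^2+\eps$.
\end{proof}

Our last result concerns boxes, which are the uncertainty sets
of~\cite{BLRS}.
A \emph{literal} is a function $(1\pm x_j)/2$.
MAX~2-AND is the problem of maximizing a nonnegative combination of
clauses, i.e., of products of two literals, over $x\in\{\pm1\}^k$.
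Its canonical semidefinite relaxation uses unit vectors
$v_0,\dots,v_k$, replaces each clause $(1\pm x_j)(1\pm x_l)/4$ by
$(v_0\pm v_j)^\top(v_0\pm v_l)/4$, and requires for each clause that
this expression is nonnegative for all four choices of signs.
Let $\alpha$ be the infimum, over all instances, of the optimal value
divided by the value of the relaxation.
We use the following results of Raghavendra~\cite{Rag}, which hold for
every $\eps>0$; see also~\cite{RS}.
\begin{enumerate}
\item[(R1)] A randomized polynomial-time algorithm finds, with high
  probability, an assignment whose value is at least $\alpha-\eps$
  times the optimum.
\item[(R2)] Under the Unique Games Conjecture~\cite{Khot}, there are
  $0<c_0<c_1\leq1$ with $c_0/c_1\leq\alpha+\eps$ and a polynomial-time
  map from formulas to instances of total weight~$1$ whose optimum is
  at least~$c_1$ for satisfiable and at most~$c_0$ for unsatisfiable
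  formulas.
\end{enumerate}
It is known that $\alpha\geq0.87414$~\cite{BHPZ} and that, under the
conjecture, ratios above $0.87435$ are NP-hard to achieve~\cite{Austrin}.
The reciprocals of these two numbers lie between $1.1437$ and $1.1440$.
A proof of the conjecture is given in the recent preprint~\cite{UGT}; we
keep it as an explicit assumption.

\begin{theorem}
  \label{thm:box}
  Let $M$ be positive semidefinite and let $\U$ be a box.
  Then, the optimal value of~\eqref{eq:sdp} is at most $\OPT/\alpha$,
  and there is a randomized $\beta$-approximation algorithm for every
  $\beta>1/\alpha$.
  If the Unique Games Conjecture holds and $\mathrm P\neq\mathrm{NP}$,
  there is no $\beta$-approximation algorithm with
  $1\leq\beta<1/\alpha$, even if $M$ is symmetric positive definite,
  $T=I$, and $h=0$.
\end{theorem}
\begin{proof}
  For the upper bounds, we rescale the box to $\U=[-1,1]^k$ and fix a
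  feasible rule~$z$.
  The constant~$1$ is the sum of two literals.
  By~\eqref{eq:feasible}, all $z_i$ and~$w_i$ are thus nonnegative
  combinations of literals.
  For $N\geq2$, the function
  \begin{equation*}
    \Phi_N(x^1,\dots,x^N):=\frac1{N(N-1)}\sum_{t\neq t'}
    z(x^t)^\top w(x^{t'}),\qquad x^t\in\{\pm1\}^k,
  \end{equation*}
  is therefore an instance of MAX~2-AND.
  Since the omitted terms with $t=t'$ are nonnegative, we have
  \begin{equation}
    \label{eq:average}
    f_z\Bigl(\frac1N\sum_{t=1}^Nx^t\Bigr)
    \geq\Bigl(1-\frac1N\Bigr)\Phi_N(x^1,\dots,x^N).
  \end{equation}
  Conversely, if the $x^t$ are independent random vertices with
  mean~$u$, then $\Phi_N$ has expectation $f_z(u)$.
  Hence,
  \begin{equation}
    \label{eq:sandwich}
    G(z)\leq\max\Phi_N\leq\frac N{N-1}\,G(z).
  \end{equation}
  Applying~(R1) to~$\Phi_N$ and averaging as in~\eqref{eq:average}
  yields $u\in\U$ with $f_z(u)\geq(1-1/N)(\alpha-\eps)G(z)$.
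  By repetition, the failure probability can be made exponentially
  small.
  Lemma~\ref{lem:ellipsoid} then provides the randomized algorithm.

  Next, let $X$ be feasible for~\eqref{eq:moment} and write it as the
  Gram matrix of $v_0,\dots,v_k$.
  Then $\|v_0\|=1$ and $(v_0\pm v_j)^\top(v_0\pm v_l)\geq0$ for all
  $j,l\in[k]$ and all signs.
  For $j=l$, this gives $\|v_j\|\leq1$.
  Assign to the variable~$x^t_j$ the unit vector
  $v_j+(1-\|v_j\|^2)^{1/2}n^t_j$, where the $n^t_j$ are orthonormal and
  orthogonal to $v_0,\dots,v_k$.
  As every clause of~$\Phi_N$ involves two different copies $t\neq t'$,
  the added components change none of the relevant inner products.
  We thus obtain a feasible point of the relaxation of~$\Phi_N$ with
  value $\sum_i\langle z_i,w_i\rangle_X=\operatorname{tr}(FX)$.
  By the definition of~$\alpha$, it follows that
  $\alpha\operatorname{tr}(FX)\leq\max\Phi_N$.
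  Letting $N\to\infty$ in~\eqref{eq:sandwich} shows that the value
  of~\eqref{eq:moment} is at most $G(z)/\alpha$.
  The bound on~\eqref{eq:sdp} follows as in Theorem~\ref{thm:sdp}.

  For the lower bound, choose $c_0,c_1$ in~(R2) with $\beta<c_1/c_0$ and
  discard all clauses that consist of a literal and its negation.
  Let $\V=[-1,1]^k$, let $a_i$ be the first literal of the $i$th clause,
  and let $b_i$ be its second literal multiplied by its weight.
  The function $a^\top b$ is convex in each coordinate, so it attains
  its maximum at a vertex of~$\V$.
  At the vertices, $a$ is binary and $a^\top b$ is the objective of the
  instance.
  Hence, Lemma~\ref{lem:pruning} applies.
\end{proof}

\begin{remark}
  The lower bounds in Theorems~\ref{thm:hardness} and~\ref{thm:box} also
  hold for estimating the number~$\OPT$ within the factor~$\beta$.
  Indeed, for $N=1$ and small~$\eps$, the
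  construction~\eqref{eq:choice} gives $\OPT\leq c_0+\eps$ for
  unsatisfiable and $\OPT\geq c_1-3\eps$ for satisfiable formulas.
\end{remark}

\section{Remarks and Extensions}
\label{sec:remarks}

We conclude with the role of our assumptions and with two variants of
the problem that are also discussed in~\cite{BS}.

\subsection{General $M$}

The evaluation of a given rule in Theorem~\ref{thm:concave} does not
need monotonicity, but the optimization over rules does.
For $T=0$, an algorithm with any finite guarantee has to solve every
solvable LCP, which is NP-hard for general~$M$~\cite{Chung}.

\subsection{Other Convex Uncertainty Sets}

The factor $1+\gamma$ refers to the worst polytopes of a given
asymmetry, and particular shapes can be easier.
If $\U$ is the Euclidean unit ball, feasibility is described by
second-order cone constraints.
Replacing $H^\top\Lambda H$ in~\eqref{eq:lmi} by
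$\lambda\operatorname{diag}(1,-I)$ with $\lambda\geq0$ then gives an
exact model by the S-lemma; cf.~\cite{BNR}.
For the budgeted sets $\{u:\|u\|_\infty\leq1,\ \|u\|_1\leq\Gamma\}$,
which are symmetric and include boxes, our results place the threshold
between $1/\alpha$ and~$2$ under the assumptions of
Theorem~\ref{thm:box}.
We do not know its exact value.

\subsection{Discrete Uncertainty Sets}

Let $\U_1$ be a finite list of scenarios, let $\U=\conv(\U_1)$, and let
$\U_N$ be the set of averages of $N$ not necessarily distinct points
of~$\U_1$.
A rule is feasible on~$\U$ if and only if it is feasible on~$\U_1$.
The averaging argument behind~\eqref{eq:sandwich}, which is known from
quadratic optimization over the simplex~\cite{BdK}, shows that every
feasible rule satisfies
\begin{equation*}
  G(z)\leq\frac N{N-1}\max_{u\in\U_N}f_z(u),\qquad N\geq2 .
\end{equation*}
For fixed~$N$, minimizing the right-hand side is a convex quadratically
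constrained problem of polynomial size.
Every factor above~$1$ is thus attainable in this way if the polytope is
given by its vertices.
The case $N=2$ also shows that a rule that solves the LCP on~$\U_1$ and
at all midpoints solves it on the entire convex hull.
The midpoints are needed, because the rule in Example~\ref{ex:one} is
exact only at $u=\pm1$.

\subsection{Mixed LCPs}

In a mixed LCP, there are additional free variables~$y$ that are paired
with equations.
Suppose that the overall coefficient matrix is positive semidefinite and
that only the constant terms are uncertain.
On a compact set, every affine function~$y$ is a difference $y^+-y^-$ of
nonnegative affine functions, which can be chosen constant if $y$ is.
We pair $y^+$ and~$y^-$ with the two inequalities that make up the
corresponding equation.
This yields a monotone LCP of standard form in which the new pairs
contribute nothing to the gap of a feasible rule.
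Hence, Theorems~\ref{thm:concave}--\ref{thm:box} carry over with the
same constants.

\begin{thebibliography}{99}

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM} 45 (1998), 501--555.

\bibitem{Austrin}
P.~Austrin.
Towards sharp inapproximability for any 2-CSP.
\emph{SIAM J. Comput.} 39 (2010), 2430--2463.

\bibitem{BR}
M.~Bellare and P.~Rogaway.
The complexity of approximating a nonlinear program.
\emph{Math. Program.} 69 (1995), 429--441.

\bibitem{BF}
A.~Belloni and R.~M. Freund.
On the symmetry function of a convex set.
\emph{Math. Program.} 111 (2008), 57--93.

\bibitem{BGGN}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski.
Adjustable robust solutions of uncertain linear programs.
\emph{Math. Program.} 99 (2004), 351--376.

\bibitem{BNR}
A.~Ben-Tal, A.~Nemirovski, and C.~Roos.
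Robust solutions of uncertain quadratic and conic-quadratic problems.
\emph{SIAM J. Optim.} 13 (2002), 535--560.

\bibitem{BGS}
D.~Bertsimas, V.~Goyal, and X.~A. Sun.
A geometric characterization of the power of finite adaptability in
multistage stochastic and adaptive optimization.
\emph{Math. Oper. Res.} 36 (2011), 24--54.

\bibitem{BLRS}
C.~Biefel, F.~Liers, J.~Rolfes, and M.~Schmidt.
Affinely adjustable robust linear complementarity problems.
\emph{SIAM J. Optim.} 32 (2022), 152--172.

\bibitem{BS}
C.~Biefel and M.~Schmidt.
On the relation between affinely adjustable robust linear
complementarity and mixed-integer linear feasibility problems.
arXiv:2208.13445, 2022.

\bibitem{BdK}
I.~M. Bomze and E.~de Klerk.
Solving standard quadratic optimization problems via linear,
semidefinite and copositive programming.
\emph{J. Global Optim.} 24 (2002), 163--185.

\bibitem{BHPZ}
J.~Brakensiek, N.~Huang, A.~Potechin, and U.~Zwick.
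Separating MAX 2-AND, MAX DI-CUT and MAX CUT.
In \emph{Proc. FOCS}, 2023. arXiv:2212.11191.

\bibitem{Chung}
S.~J. Chung.
NP-completeness of the linear complementarity problem.
\emph{J. Optim. Theory Appl.} 60 (1989), 393--399.

\bibitem{CPS}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}. SIAM, 2009.

\bibitem{FL}
U.~Feige and L.~Lov\'asz.
Two-prover one-round proof systems: their power and their problems.
In \emph{Proc. STOC}, 1992.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{Jansen}
K.~Jansen.
Approximate strong separation with application in fractional graph
coloring and preemptive scheduling.
\emph{Theoret. Comput. Sci.} 302 (2003), 239--256.

\bibitem{Khot}
S.~Khot.
On the power of unique 2-prover 1-round games.
In \emph{Proc. STOC}, 2002.

\bibitem{KTK}
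M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
The polynomial solvability of convex quadratic programming.
\emph{USSR Comput. Math. Math. Phys.} 20 (1980), 223--228.

\bibitem{KS}
V.~Krebs and M.~Schmidt.
$\Gamma$-robust linear complementarity problems.
\emph{Optim. Methods Softw.} 37 (2022).

\bibitem{MGH}
A.~Mittal, C.~Gokalp, and G.~A. Hanasusanto.
Robust quadratic programming with mixed-integer uncertainty.
\emph{INFORMS J. Comput.} 32 (2020), 201--218.

\bibitem{NRT}
A.~Nemirovski, C.~Roos, and T.~Terlaky.
On maximization of quadratic form over intersection of ellipsoids with
common center.
\emph{Math. Program.} 86 (1999), 463--473.

\bibitem{UGT}
OpenAI.
The Unique Games Theorem.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{Rag}
P.~Raghavendra.
Optimal algorithms and inapproximability results for every CSP?
In \emph{Proc. STOC}, 2008.

\bibitem{RS}
P.~Raghavendra and D.~Steurer.
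How to round any CSP.
In \emph{Proc. FOCS}, 2009.

\bibitem{Raz}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM J. Comput.} 27 (1998), 763--803.

\bibitem{Selman}
A.~L. Selman.
P-selective sets, tally languages, and the behavior of polynomial time
reducibilities on NP.
\emph{Math. Systems Theory} 13 (1979), 55--65.

\bibitem{STX}
M.~Serna, L.~Trevisan, and F.~Xhafa.
The (parallel) approximability of non-Boolean satisfiability problems
and restricted integer programming.
In \emph{Proc. STACS}, 1998.

\bibitem{Trevisan}
L.~Trevisan.
Parallel approximation algorithms by positive linear programming.
\emph{Algorithmica} 21 (1998), 72--88.

\bibitem{XS}
Y.~Xie and U.~V. Shanbhag.
On robust solutions to uncertain linear complementarity problems and
their variants.
\emph{SIAM J. Optim.} 26 (2016), 2120--2159.

\end{thebibliography}

\end{document}
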